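\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{conjecture}[theorem]{Conjecture}
\newtheorem{consequence}[theorem]{Consequence}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{maintheorem}{Main theorem}
\numberwithin{equation}{section}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\newcommand{\Esq}{E_{\alpha}^{\mathrm{sq}}}

\begin{document}

\title{\textbf{Conditional LOCC monotonicity of the R\'enyi squashed
entanglement: a short proof, and a counterexample to its hypothesis}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The squashed entanglement is an entanglement measure built from the
conditional quantum mutual information. Seshadreesan, Berta, and Wilde
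introduced a R\'enyi version of it. They proved that this version is convex
for $\alpha\in(0,1)$. They also proved that it is an LOCC monotone for
$\alpha\in(0,1)\cup(1,2]$, under the hypothesis that their R\'enyi conditional
mutual information is monotone under channels on its first system. We give a
short proof of this conditional theorem, for the same $\alpha$ and all
finite-dimensional states. The proof writes the R\'enyi conditional mutual
information as minus a sandwiched R\'enyi relative entropy of order
$1/\alpha$, and its only outside input is data processing for that relative
entropy. For $\alpha\in(0,1)\cup(1,2]$, the same tools show without the
hypothesis that the R\'enyi squashed entanglement is symmetric and monotone
under local channels. For classical communication the hypothesis cannot be
dropped: for each such $\alpha$, we exhibit a state whose R\'enyi squashed
entanglement increases when one bit is sent. The hypothesis, which had been
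conjectured to hold, is therefore false.
\end{abstract}

\section{Introduction}

The conditional quantum mutual information $I(A;B|E)$ measures the
correlations between $A$ and $B$ that remain for an observer holding $E$. Half
of its infimum over the extensions of a state $\rho_{AB}$ is the squashed
entanglement of Christandl and Winter \cite{CW04}. This quantity is convex and
does not increase under local operations and classical communication (LOCC).
Following \cite{SBW15}, we call a quantity with these two properties an
entanglement monotone.

Berta, Seshadreesan, and Wilde \cite{BSW15} proposed several R\'enyi
generalizations of the conditional mutual information. For the one considered
here, denoted $I_\alpha(A;B|E)$, they proved a duality relation and
monotonicity under channels on $B$. Monotonicity under channels on $A$ was
left open. Seshadreesan, Berta, and Wilde \cite{SBW15} adopted it as a
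conjecture (Conjecture~\ref{conj} below) and used $I_\alpha$ to define a
R\'enyi squashed entanglement $\Esq$. Their principal result is that the
conjecture makes $\Esq$ an entanglement monotone for $\alpha\in(0,1)$.

Later work has obtained monotonicity on both systems by changing the
definition. Rubboli, Arqand, and Wilde \cite{RAW26} did so with log-Euclidean
quantities for $\alpha\in(0,1)$, and George, Berta, and Tomamichel
\cite{GBT26} with interpolation norms for $\alpha\in[1/2,1]$. The survey
\cite{RRBLT26} lists the search for a satisfactory Petz or sandwiched version
as open. We know of no other proof of the result of \cite{SBW15}, and of no
earlier resolution of its conjecture.

In this paper we keep the original definitions. We first shorten the proof of
the conditional result, and then show that its hypothesis and its LOCC
conclusion are both false.

\section{Overview of results}

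The result in question is spread over Consequences 3, 4, 5, 7 and
Proposition~6 of \cite{SBW15}. We collect it in one statement.

\begin{maintheorem}[\cite{SBW15}]
Let $\alpha\in(0,1)\cup(1,2]$, and let all systems be finite-dimensional.
\begin{enumerate}
\item If Conjecture~\ref{conj} holds for this $\alpha$, then $\Esq$ is
monotone under local operations, invariant under classical communication, and
monotone under LOCC.
\item If $\alpha\in(0,1)$, then $\Esq$ is convex. It is thus an entanglement
monotone if Conjecture~\ref{conj} holds for this $\alpha$.
\end{enumerate}
\end{maintheorem}

We establish the following for $\alpha\in(0,1)\cup(1,2]$.

\begin{itemize}
\item Section~\ref{sec:monotone} proves the main theorem. The original proof
imports duality and monotonicity on $B$ from \cite{BSW15} and adds two lemmas
proved by calculation. It treats classical communication separately from local
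operations, by a seven-step chain through two successive purifications, and
argues analogously for the opposite direction. Here one inequality with a
three-line proof (Lemma~\ref{lem:move}) handles a whole round of LOCC from
Alice to Bob. The opposite direction needs no further argument, because $\Esq$
turns out to be symmetric. No result of \cite{BSW15} or \cite{SBW15} is
assumed.

\item Section~\ref{sec:other} removes the conjecture from monotonicity under
local operations.

\item Section~\ref{sec:counter} shows that Conjecture~\ref{conj} fails for
each of these $\alpha$, and that $\Esq$ is not an LOCC monotone for any of
them. So the conditional statements in the main theorem are correct
implications whose hypothesis is never met. The proof in
Section~\ref{sec:monotone} is a direct one and makes no use of this fact.
\end{itemize}

Several ideas come from earlier work. The plan of the LOCC argument, which
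hands the measurement outcome to the extension system, is that of
\cite[Proposition~3]{CW04}. The convexity argument is the one in \cite{SBW15}.
The two identities proved in Appendix~\ref{app} are due to \cite{BSW15} and
\cite{SBW15}. Given duality, Lemma~\ref{lem:move} is equivalent to the
monotonicity on $B$ found in \cite{BSW15}, so our contribution to it is the
proof. The pairing of a Petz quantity of order $\alpha$ with a sandwiched
quantity of order $1/\alpha$ is familiar from the duality of conditional
entropies \cite{TBH14}.

\section{Preliminaries}

\textbf{States and LOCC.} As in \cite{SBW15}, all systems, including extension
systems, are finite-dimensional, and powers of a positive semi-definite
operator are taken on its support. Subscripts indicate marginals, and identity
factors are usually suppressed. We write $[x]_X\equiv|x\rangle\langle x|_X$
for the projections onto an orthonormal basis.

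An instrument is a finite family $\{\mathcal N^x\}$ of completely positive
maps whose sum preserves the trace. A \emph{round} started by Alice is a
channel
\begin{equation}
\rho_{AB}\ \mapsto\ \sigma_{A'X_ABX_B}\equiv
\sum_x\mathcal N^x_{A\to A'}(\rho_{AB})\otimes[x]_{X_A}\otimes[x]_{X_B},
\label{eq:round}
\end{equation}
where $\{\mathcal N^x\}$ is an instrument, Alice keeps $A'X_A$, and Bob keeps
$BX_B$. A round started by Bob is defined with the roles exchanged. A local
channel, such as one that reads or discards a stored outcome, is a round with
a single outcome. The LOCC channels are the finite compositions of rounds.

\bigskip
\noindent\textbf{R\'enyi information measures.} For non-zero $P,S\geq0$ with
$\supp P\subseteq\supp S$, the sandwiched R\'enyi relative entropy
\cite{MDSFT13,WWY14} is
\begin{equation}
\widetilde D_\beta(P\Vert S)\equiv\frac1{\beta-1}\log\Tr\Big\{
\big(S^{(1-\beta)/2\beta}PS^{(1-\beta)/2\beta}\big)^\beta\Big\}.
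\end{equation}
The one theorem we quote is its data-processing inequality for a partial trace
\cite[Theorem~1]{FL13}:
\begin{equation}
\widetilde D_\beta(P_{KL}\Vert S_{KL})\geq\widetilde D_\beta(P_K\Vert S_K),
\qquad\beta\in[1/2,1)\cup(1,\infty).
\label{eq:dpi}
\end{equation}
(The definition in \cite{FL13} divides by $\Tr P$ inside the logarithm, which
shifts both sides equally.)

From now on we fix $\alpha\in(0,1)\cup(1,2]$ and put $s\equiv(\alpha-1)/2$.
For a state $\omega_{ABE}$, let
\begin{align}
T_{BE}&\equiv\Tr_A\big\{\omega_{AE}^{-s}\,\omega_{ABE}^\alpha\,
\omega_{AE}^{-s}\big\},\label{eq:T}\\
Q_\alpha(A;B|E)_\omega&\equiv
\Tr\big\{(\omega_E^s\,T_{BE}\,\omega_E^s)^{1/\alpha}\big\},\label{eq:Q}\\
I_\alpha(A;B|E)_\omega&\equiv\frac\alpha{\alpha-1}\log Q_\alpha(A;B|E)_\omega.
\label{eq:I}
\end{align}
This is the R\'enyi conditional mutual information used in \cite{SBW15}. We
omit $E$ when it is trivial. Local isometries do not change $I_\alpha$,
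because $(V\omega V^\dagger)^t=V\omega^tV^\dagger$ for an isometry $V$.

Two elementary identities are proved in Appendix~\ref{app}. The first is
\emph{duality}: for a pure state $\psi_{ABEF}$,
\begin{equation}
I_\alpha(A;B|E)_\psi=I_\alpha(B;A|F)_\psi.\label{eq:dual}
\end{equation}
The second says that for
$\omega=\sum_xp(x)\,\omega^x_{ABE}\otimes[x]_{X_B}\otimes[x]_{X_E}$,
\begin{equation}
I_\alpha(A;BX_B|EX_E)_\omega=I_\alpha(A;B|EX_E)_\omega
=\frac\alpha{\alpha-1}\log\sum_xp(x)\,Q_\alpha(A;B|E)_{\omega^x}.
\label{eq:flag}
\end{equation}

The hypothesis of the main theorem, for the fixed value of $\alpha$, is the
following.

\begin{conjecture}[\cite{SBW15}]\label{conj}
For every state $\omega_{ABE}$ and every channel $\mathcal M_{A\to A'}$,
\begin{equation}
I_\alpha(A;B|E)_\omega\geq I_\alpha(A';B|E)_{\mathcal M(\omega)}.
\end{equation}
\end{conjecture}

\section{R\'enyi squashed entanglement}

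In this section, statements that assume Conjecture~\ref{conj} are called
consequences, as in \cite{SBW15}. All other statements are unconditional.

\begin{definition}[\cite{SBW15}]
For a state $\rho_{AB}$,
\begin{equation}
\Esq(A;B)_\rho\equiv\frac12\inf\big\{I_\alpha(A;B|E)_\omega:
\omega_{ABE}\text{ is a state with }\omega_{AB}=\rho_{AB}\big\}.
\end{equation}
\end{definition}

\subsection{Proof of the main theorem}\label{sec:monotone}

The key step is that part of the first system may be moved into the
conditioning system.

\begin{lemma}\label{lem:move}
For $\alpha\in(0,1)\cup(1,2]$ and every state $\omega_{AGBE}$,
\begin{equation}
I_\alpha(AG;B|E)_\omega\geq I_\alpha(A;B|EG)_\omega.
\end{equation}
\end{lemma}

\begin{proof}
Let $T_{BEG}\equiv\Tr_A\{\omega_{AGE}^{-s}\,\omega_{AGBE}^\alpha\,
\omega_{AGE}^{-s}\}$, a non-zero positive semi-definite operator supported in
$\supp(I_B\otimes\omega_{EG})$. For $\beta=1/\alpha$ we have
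$(1-\beta)/2\beta=s$ and $1/(\beta-1)=-\alpha/(\alpha-1)$. Hence
\eqref{eq:T}--\eqref{eq:I} read
\begin{align}
I_\alpha(A;B|EG)_\omega&=-\widetilde D_{1/\alpha}
\big(T_{BEG}\,\Vert\,I_B\otimes\omega_{EG}\big),\\
I_\alpha(AG;B|E)_\omega&=-\widetilde D_{1/\alpha}
\big(\Tr_G\{T_{BEG}\}\,\Vert\,I_B\otimes\omega_E\big).
\end{align}
Since $1/\alpha\geq1/2$, the claim is \eqref{eq:dpi} for the partial trace
over $G$.
\end{proof}

\begin{proposition}\label{prop:sym}
For $\alpha\in(0,1)\cup(1,2]$ and every state $\rho_{AB}$, we have
$\Esq(A;B)_\rho=\Esq(B;A)_\rho$.
\end{proposition}

\begin{proof}
Every extension of $\rho_{AB}$ can be purified. So the two sides are the
infima of $\frac12I_\alpha(A;B|E)_\psi$ and of $\frac12I_\alpha(B;A|F)_\psi$
over all purifications $\psi_{ABEF}$ of $\rho_{AB}$. These agree by
\eqref{eq:dual}.
\end{proof}

\begin{consequence}\label{cons:locc}
Let $\alpha\in(0,1)\cup(1,2]$ and assume Conjecture~\ref{conj} for this
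$\alpha$. Then $\Esq$ does not increase under LOCC. In particular, it does not
increase under local operations, and it is invariant under classical
communication: for
$\rho=\sum_xp(x)\,\rho^x_{AB}\otimes[x]_{X_A}\otimes[x]_{X_B}$,
\begin{equation}
\Esq(AX_A;B)_\rho=\Esq(AX_A;BX_B)_\rho=\Esq(A;BX_B)_\rho.\label{eq:cc}
\end{equation}
\end{consequence}

\begin{proof}
By Proposition~\ref{prop:sym}, it is enough to treat a round \eqref{eq:round}
started by Alice. For any extension $\omega_{ABE}$ of the input, the state
\begin{equation}
\tau\equiv\sum_x\mathcal N^x_{A\to A'}(\omega_{ABE})
\otimes[x]_{X_A}\otimes[x]_{X_B}\otimes[x]_{X_E}
\end{equation}
extends the output $\sigma$, and
\begin{align}
I_\alpha(A;B|E)_\omega&\geq I_\alpha(A'X_AX_E;B|E)_\tau\label{eq:use}\\
&\geq I_\alpha(A'X_A;B|EX_E)_\tau\\
&=I_\alpha(A'X_A;BX_B|EX_E)_\tau\ \geq\ 2\Esq(A'X_A;BX_B)_\sigma.
\end{align}
The first inequality is Conjecture~\ref{conj} for the channel
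$\sum_x\mathcal N^x(\cdot)\otimes[x]_{X_A}\otimes[x]_{X_E}$. The second is
Lemma~\ref{lem:move}, and the equality is \eqref{eq:flag}. Taking the infimum
over $\omega$ proves monotonicity. The three states in \eqref{eq:cc} are
converted into one another by announcing $x$ or discarding a copy of it, so
their values coincide.
\end{proof}

\begin{proposition}\label{prop:convex}
For $\alpha\in(0,1)$ and $\overline\rho_{AB}=\sum_xp(x)\rho^x_{AB}$,
\begin{equation}
\Esq(A;B)_{\overline\rho}\leq\sum_xp(x)\,\Esq(A;B)_{\rho^x}.
\end{equation}
\end{proposition}

\begin{proof}
Take any extensions $\omega^x_{ABE}$ of the states $\rho^x_{AB}$, embedded in
a common system $E$. Then $\sum_xp(x)\,\omega^x_{ABE}\otimes[x]_{X_E}$ extends
$\overline\rho_{AB}$, so that
\begin{equation}
2\Esq(A;B)_{\overline\rho}
\leq\frac\alpha{\alpha-1}\log\sum_xp(x)\,Q_\alpha(A;B|E)_{\omega^x}
\leq\sum_xp(x)\,I_\alpha(A;B|E)_{\omega^x}.
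\end{equation}
The first inequality uses \eqref{eq:flag}. The second holds because $\log$ is
concave and $\alpha/(\alpha-1)<0$. Now take the infimum over each $\omega^x$.
\end{proof}

Consequence~\ref{cons:locc} and Proposition~\ref{prop:convex} together are the
main theorem.

\subsection{Other properties}\label{sec:other}

Monotonicity under local operations is conditional in
\cite[Consequence~3]{SBW15}. The conjecture can be avoided by giving the
environment of the channel to the extension system.

\begin{proposition}\label{prop:local}
For $\alpha\in(0,1)\cup(1,2]$, $\Esq$ does not increase under local channels.
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:sym}, we need only consider a channel
$\mathcal N_{A\to A'}$. Let $V_{A\to A'G}$ be an isometric extension of it.
For any extension $\omega_{ABE}$ of $\rho_{AB}$, Lemma~\ref{lem:move} gives
\[
I_\alpha(A;B|E)_\omega=I_\alpha(A'G;B|E)_{V\omega V^\dagger}
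\geq I_\alpha(A';B|EG)_{V\omega V^\dagger}
\geq2\Esq(A';B)_{\mathcal N(\rho)}.\qedhere
\]
\end{proof}

Subadditivity on tensor products \cite[Proposition~10]{SBW15} needs no
hypothesis either, for the reason given there: a product of extensions is an
extension, and $Q_\alpha$ is multiplicative on products.

\section{A counterexample to the hypothesis}\label{sec:counter}

We now show that the conjecture cannot be removed from
Consequence~\ref{cons:locc}. In the example, Alice and Bob share either an
entangled state or a product state, and a classical bit records which.

Let $A$ and $B$ be qubits. For $|t|<1/6$, define probability distributions on
$\{0,1\}$ by
\begin{equation}
\lambda\equiv(\tfrac23,\tfrac13),\qquad
\mu\equiv(\tfrac23+2t,\tfrac13-2t),\qquad
\nu\equiv\tfrac12(\lambda+\mu)=(\tfrac23+t,\tfrac13-t).
\end{equation}
Let $\rho^0_{AB}$ be the pure state with vector
$\sum_a\sqrt{\lambda_a}\,|a\rangle_A|a\rangle_B$, and let
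$\rho^1_{AB}\equiv\sum_a\mu_a[a]_A\otimes[0]_B$. Put
\begin{equation}
\rho\equiv\frac12\sum_{x=0}^1\rho^x_{AB}\otimes[x]_{X_A}\otimes[x]_{X_B},
\qquad
q\equiv\frac12\sum_a\lambda_a^{(2-\alpha)/\alpha}+\frac12.
\label{eq:example}
\end{equation}

\begin{lemma}\label{lem:example}
Let $\alpha\in(0,1)\cup(1,2]$. For any extensions $\omega^x_{ABE}$ of
$\rho^x_{AB}$, the state $\omega=\frac12\sum_x\omega^x_{ABE}\otimes[x]_X$
satisfies
\begin{equation}
I_\alpha(A;B|EX)_\omega=\frac\alpha{\alpha-1}\log q.\label{eq:after}
\end{equation}
For all sufficiently small $t\neq0$ having the sign of $1-\alpha$,
\begin{equation}
I_\alpha(A;BX_B)_\rho<\frac\alpha{\alpha-1}\log q.\label{eq:before}
\end{equation}
\end{lemma}

\begin{proof}
Since $\rho^0_{AB}$ and $\rho^1_B$ are pure, the extensions have the form
$\omega^0=\rho^0_{AB}\otimes\omega^0_E$ and
$\omega^1=\omega^1_{AE}\otimes[0]_B$. Their operators \eqref{eq:T} are
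$\sum_a\lambda_a^{2-\alpha}[a]_B\otimes\omega^0_E$ and
$[0]_B\otimes\omega^1_E$. Their values of $Q_\alpha$ are therefore
$\sum_a\lambda_a^{(2-\alpha)/\alpha}$ and $1$, and \eqref{eq:flag} gives
\eqref{eq:after}.

For \eqref{eq:before}, note that $\rho_A=\sum_a\nu_a[a]_A$. The operator
\eqref{eq:T} for $I_\alpha(A;BX_B)_\rho$ is then
\begin{equation}
T_{BX_B}=2^{-\alpha}\sum_a\nu_a^{1-\alpha}\Big(
\lambda_a[a]_B\otimes[0]_{X_B}+\mu_a^\alpha[0]_B\otimes[1]_{X_B}\Big),
\end{equation}
so that
\begin{equation}
g(t)\equiv Q_\alpha(A;BX_B)_\rho
=\frac12\sum_a\lambda_a^{1/\alpha}\nu_a^{(1-\alpha)/\alpha}
+\frac12\Big(\sum_a\mu_a^\alpha\nu_a^{1-\alpha}\Big)^{1/\alpha}.
\end{equation}
At $t=0$ we have $\mu=\nu=\lambda$, so $g(0)=q$. The last sum has derivative
$\alpha\sum_a\mu_a'+(1-\alpha)\sum_a\nu_a'=0$ there. Hence
\begin{equation}
g'(0)=\frac{1-\alpha}{2\alpha}
\Big[(2/3)^{2(1-\alpha)/\alpha}-(1/3)^{2(1-\alpha)/\alpha}\Big]>0,
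\end{equation}
because both factors have the sign of $1-\alpha$. The derivative of
$\frac\alpha{\alpha-1}\log g(t)$ at $t=0$ thus has the sign of $\alpha-1$,
which proves \eqref{eq:before}.
\end{proof}

For instance, $\alpha=1/2$ and $t=1/24$ give
$g(t)=\frac{25}{144}+\frac{29+\sqrt{357}}{96}>0.672$, while $q=2/3$.

\begin{theorem}\label{thm:counter}
For every $\alpha\in(0,1)\cup(1,2]$, Conjecture~\ref{conj} is false and $\Esq$
is not an LOCC monotone. More precisely, whenever \eqref{eq:before} holds, the
state in \eqref{eq:example} satisfies
\begin{equation}
\Esq(A;BX_B)_\rho<\Esq(AX_A;BX_B)_\rho.\label{eq:increase}
\end{equation}
\end{theorem}

\begin{proof}
Let $\psi_{ABX_BF}$ purify $\rho_{ABX_B}$. Duality and
Lemma~\ref{lem:example}, with $E$ trivial, give
\begin{equation}
I_\alpha(BX_B;A|F)_\psi=I_\alpha(A;BX_B)_\rho
<I_\alpha(A;B|X_B)_\rho=I_\alpha(B;A|F)_\psi.\label{eq:violation}
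\end{equation}
So discarding $X_B$ from the first system increases $I_\alpha$, contrary to
Conjecture~\ref{conj}.

Next let $\omega$ be any extension of $\rho_{AX_ABX_B}$ by a system $E$,
purified by a further system $F$. Then
\begin{align}
I_\alpha(AX_A;BX_B|E)_\omega&=I_\alpha(BX_B;AX_A|F)_\omega\\
&\geq I_\alpha(B;AX_A|FX_B)_\omega=I_\alpha(AX_A;B|E)_\omega\\
&\geq I_\alpha(A;B|EX_A)_\omega.
\end{align}
The equalities are duality, and the inequalities are Lemma~\ref{lem:move}. The
state $\omega$ is supported on the subspace where $X_A$ and $X_B$ agree.
Tracing out $X_BF$ therefore leaves a state
$\frac12\sum_x\omega^x_{ABE}\otimes[x]_{X_A}$ in which $\omega^x$ extends
$\rho^x$, and \eqref{eq:after} evaluates the last line. It follows that
\begin{equation}
2\Esq(AX_A;BX_B)_\rho\geq\frac\alpha{\alpha-1}\log q
>I_\alpha(A;BX_B)_\rho\geq2\Esq(A;BX_B)_\rho,
\end{equation}
where the last step uses the trivial extension. This is \eqref{eq:increase}.
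Bob turns $\rho_{ABX_B}$ into $\rho_{AX_ABX_B}$ by announcing his bit, so LOCC
monotonicity fails.
\end{proof}

\begin{remark}
Neither \eqref{eq:violation} nor Proposition~\ref{prop:convex} uses
\eqref{eq:dpi}. Together they give a second proof of the main theorem that
needs no operator inequality, but in that proof the conditional statements
hold vacuously.
\end{remark}

\section{Discussion}

The conditional theorem of \cite{SBW15} follows from two elementary identities
and one application of data processing. The conjecture enters only at
\eqref{eq:use}, and Theorem~\ref{thm:counter} shows that no other argument can
replace it there. Table~\ref{tab} records the resulting status of each
property.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}
\hline
Property of $\Esq$ & In \cite{SBW15} & With no hypothesis\\
\hline\hline
Symmetry in $A$ and $B$ & not stated & true\\
Monotonicity under local operations & assuming Conj.~\ref{conj} & true\\
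Convexity, for $\alpha\in(0,1)$ & proved & true\\
Invariance under classical communication & assuming Conj.~\ref{conj} & false\\
LOCC monotonicity & assuming Conj.~\ref{conj} & false\\
\hline
\end{tabular}
\caption{Properties of the R\'enyi squashed entanglement for
$\alpha\in(0,1)\cup(1,2]$.}
\label{tab}
\end{table}

The counterexample concerns the quantity \eqref{eq:I} only, and we make no
claim about the other R\'enyi conditional mutual informations of \cite{BSW15}.
It leaves untouched the results of \cite{SBW15} on the R\'enyi discord, which
do not assume Conjecture~\ref{conj}. One application proposed in \cite{SBW15}
was to show that the squashed entanglement is a strong converse rate for
entanglement distillation. Lami \cite{Lam26} has since obtained this with a
different R\'enyi functional, without needing that functional to be an
entanglement monotone.

\appendix

\section{R\'enyi conditional mutual information: two identities}\label{app}

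\subsection{Duality}

The following is \cite[Theorem~32]{BSW15}.

\begin{lemma}
Identity \eqref{eq:dual} holds for every pure state $\psi_{ABEF}$.
\end{lemma}

\begin{proof}
By the Schmidt decomposition, a power of a marginal of $\psi$ acts on
$|\psi\rangle$ in the same way as that power of the complementary marginal.
Hence the definition of the vector
\begin{equation}
|v\rangle\equiv\psi_E^s\,\psi_F^s\,\psi_{AE}^{-s}|\psi\rangle
=\psi_F^s\,\psi_E^s\,\psi_{BF}^{-s}|\psi\rangle
\end{equation}
is symmetric under exchanging $(A,E)$ with $(B,F)$. For the same reason,
$\Tr_F\{\psi_F^s\,\psi\,\psi_F^s\}=\psi_{ABE}^{1+2s}=\psi_{ABE}^\alpha$. Since
$\psi_F^s$ commutes with $\psi_E^s$ and $\psi_{AE}^{-s}$, the marginal of
$v=|v\rangle\langle v|$ on $BE$ is $\psi_E^sT_{BE}\psi_E^s$. Thus
$Q_\alpha(A;B|E)_\psi=\Tr\{v_{BE}^{1/\alpha}\}$, and by the symmetry
$Q_\alpha(B;A|F)_\psi=\Tr\{v_{AF}^{1/\alpha}\}$. The complementary marginals
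$v_{BE}$ and $v_{AF}$ have the same non-zero eigenvalues.
\end{proof}

\subsection{Classical registers}

The following is the part of \cite[Appendix~A]{SBW15} that we need.

\begin{lemma}
Identity \eqref{eq:flag} holds for every state
$\omega=\sum_xp(x)\,\omega^x_{ABE}\otimes[x]_{X_B}\otimes[x]_{X_E}$.
\end{lemma}

\begin{proof}
With $EX_E$ as the conditioning system, every operator in \eqref{eq:T} and
\eqref{eq:Q} is block diagonal in $X_E$. In block $x$, the weight $p(x)$
appears with total exponent $(2s-2s+\alpha)/\alpha=1$. The register $X_B$, if
it is included, contributes only the tensor factor $[x]_{X_B}$, which has unit
trace and is unchanged by taking powers. In both cases block $x$ contributes
$p(x)\,Q_\alpha(A;B|E)_{\omega^x}$ to the trace in \eqref{eq:Q}.
\end{proof}

\end{document}
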